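# Nearly Optimal Private Linear Bandits: An Additive Price of Privacy for Adversarial Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial linear bandits under pure differential privacy. For any $N$ actions in $\mathbb R^d$, we give an $\epsilon$-differentially private algorithm whose expected regret against an oblivious adversary is
$$\tilde O\Big(\sqrt{dT\log N}+\frac{d\log N}{\epsilon}\Big),$$
where $\tilde O$ hides only powers of $\log T$. The first term is the nonprivate rate. In earlier bounds, a power of $1/\epsilon$ multiplied $\sqrt T$.

Up to factors polylogarithmic in $N$ and $T$, the minimax regret is therefore $\min\{T,\sqrt{dT}+d/\epsilon\}$. For arbitrary compact action sets we obtain $\tilde O(d\sqrt T+d^2/\epsilon)$, and we show that a term $d^{3/2}/\epsilon$ is necessary.

## 1 Introduction

Smith and Thakurta [ST13] gave the first private algorithms for bandit learning. Among their closing questions were whether private linear bandits admit regret of order $\sqrt T$, and whether, in private online learning, $1/\epsilon$ can be confined to a lower-order term. The first was answered in [AS17], with $1/\epsilon$ as a factor. We show that both properties can hold together, with the nonprivate dependence on the dimension and on the number of actions.

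**Linear Bandits:** The learner knows a set $\mathcal A\subset\mathbb R^d$ of $N$ actions. An *oblivious* adversary fixes linear costs $f_1,\dots,f_T$ with $|f_t|\le1$ on $\mathcal A$. In round $t$ the learner plays $a_t\in\mathcal A$ and sees only $f_t(a_t)$. Its regret is
$$\mathrm{Regret}(T)=\sum_t f_t(a_t)-\min_{a\in\mathcal A}\sum_t f_t(a).$$

**Differential Privacy, and Why Bandit Feedback Is Hard:** Each cost is one person's data, and all actions are public. Throughout, $0<\epsilon\le1$.

**Definition 1** ([DMNS06, DNPR10]). An algorithm is *$\epsilon$-differentially private* if replacing one cost changes the probability of every set of action sequences by a factor of at most $e^\epsilon$.

A bandit learner must sample poor directions rarely, so its estimates in those directions depend heavily on single individuals. Noise calibrated to the worst such dependence is far too large. Noise calibrated to the current sampling distribution raises two problems. That distribution changes over time, and it is itself affected by earlier noise.

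**Previous Approaches:** The algorithm of [ST13] has regret $\tilde O(dT^{3/4}/\epsilon)$. Agarwal and Singh [AS17] perturb every observation and obtain $\tilde O(\mathrm{poly}(d)\sqrt T/\epsilon)$; see also [ZCH+20]. Asi, Raman and Talwar [ART25] perturb batch averages and obtain $O(\sqrt{dT/\epsilon})$ for $d$-armed bandits. Their conversion is generic, but it leaves a factor $\epsilon^{-1/2}$ on the leading term.

Additive bounds are known with full information. They were proved in [AS17] for linear costs, and recently in [AFK+26] for experts, where the rate is $\sqrt T+1/\epsilon$ up to $\mathrm{polylog}(N,T)$. They are also known for stochastic rewards (see, e.g., [SS19]).

**Our Results:** Table 1 summarizes Theorems 3 and 5 and Corollary 4. Up to powers of $\log T$, the nonprivate bound $\sqrt{dT\log N}$ of [BCK12] is retained for every $\epsilon\ge\sqrt{d\log N/T}$.

| Actions | Previous private bound | This paper | Lower bound |
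|---|---|---|---|
| $d$ arms | $\sqrt{dT/\epsilon}$ [ART25] | $\sqrt{dT}+d/\epsilon$ | $\sqrt{dT}+d/\epsilon$ |
| At most $N$ vectors, $N\ge d$ | $\mathrm{poly}(d)\sqrt T/\epsilon$ [AS17] | $\sqrt{dT\log N}+d\log N/\epsilon$ | $\sqrt{dT}+d/\epsilon$ |
| Compact set | $\mathrm{poly}(d)\sqrt T/\epsilon$ [AS17] | $d\sqrt T+d^2/\epsilon$ | $d\sqrt T+d^{3/2}/\epsilon$ |

Table 1: Worst-case regret, capped at $T$, with powers of $\log T$ omitted. The nonprivate lower bounds are from [ACFS02, DHK07].

We build on several earlier ideas.

- Tree-based aggregation is from [DNPR10, CSS10]; [ST13] brought it to bandits.
- Restarting once regret is negative is from [HL16, BEL17].
- Bonuses given by a growing matrix appear in [ZL22, LTWW24], and our estimator is related to $\ell_1$ Lewis weights [CP15].
- Our noise step combines the exponential mechanism [MT07] with the posterior view of stochastic localization [Eld13, EM22].
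- Spending a learner's accumulated advantage on the cost of privacy is central to [AFK+26].

The main new step is Lemma 10. It shows that slightly increasing the learning rate down the tree pays for all feedback between the noise and the learner's later exploration.

## 2 Private Linear Bandits: Upper Bound

**Normalization.** Append a coordinate $1$ to every action, and use a 2-approximate barycentric spanner [AK08] as the basis. Then, for some $n\le d+1$, the set $\mathcal A$ lies in $[-2,2]^n$ and contains the standard basis $e_1,\dots,e_n$. Also $\langle\mathbf 1,a\rangle=1$ on $\mathcal A$, so constant functions are linear. For a distribution $p$ on $\mathcal A$, write $p(\varphi)=\sum_ap(a)\varphi(a)$.

**Parameters.** For sufficiently large absolute constants $C_1,C_2,C_3$, chosen in this order, set
$$h=\lceil\log_2T\rceil,\quad \Lambda=\ln N+h,\quad \delta=\frac1{C_1h^3},\quad \sigma=\frac{\delta}{C_1\sqrt h},\quad \Delta=C_2h\Lambda,\quad\Gamma=24\Delta,$$
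$$\kappa=\max\Big\{\frac{C_3h^5}\epsilon,\sqrt{\frac T{hn\Lambda}}\Big\},\qquad H_0=\frac{\Gamma n\kappa}\Lambda,\qquad D=\frac{4\ln(4T)}\epsilon .$$
If $T<2^{10}$ or $\Gamma H_0>T$, any fixed action satisfies Theorems 2 and 3. We assume that neither holds.

### 2.1 Private Exponential Weights on a Tree

Time is divided into *epochs*. Within an epoch, rounds are numbered from 1. The algorithm maintains a nondecreasing matrix $M_t$, and calls $\tau_t(a)=\sqrt{a^\top M_ta}$ the *width* of action $a$. From cost estimates $g_t\in\mathbb R^n$ it forms the optimistic scores
$$S_t(a)=\sum_{s\le t}\langle g_s,a\rangle-\Gamma\big(\tau_t(a)-\tau_0(a)\big).$$

There are *levels* $i=0,\dots,I$, where $I=3h+2$. Level $i$ has temperature $H_i=2^iH_0$ and weight $\pi_i\propto2^{-i}$, with $\sum_i\pi_i=1$. Thus $H_0/2\le\pi_iH_i\le H_0$. The level's log-weight increment is
$$x^i_t(a)=\begin{cases}(S_{t-1}(a)-S_t(a))/H_i&\text{if }\tau_t(a)\le2H_i,\\-\infty&\text{otherwise.}\end{cases}$$

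The rounds of an epoch are the leaves of a binary tree of depth $h$. A node $v$ at depth $j$ has rate $\lambda_v=1+j/h$. We write $x^i_v$ for the sum of $x_t^i$ over the rounds of $v$ played in the epoch.

Each node has an input distribution $p^i_v$ for each level. The root's input is uniform, and a left child inherits its parent's input. A right child's input is set in Step 5.

---

**Algorithm 1** Private exponential weights on a tree

Draw $K\ge0$ with $\Pr[K=k]=2^{-k-1}$. Start with $\zeta=0\in\mathbb R^T$ and repeat $K$ times: add $\pm D$, with a uniform sign, to a uniform coordinate. Keep $\zeta$ secret. It is drawn once for the entire run.

Begin every epoch with $M_0=\frac{H_0^2}4\big(\mathbf 1\mathbf 1^\top+\frac1{4n}\mathrm{Id}\big)$. In round $t$:

1. Let $q_t=(1-\frac1T)\sum_i\pi_ip^i_t+\frac1T\mathrm{Unif}\{e_1,\dots,e_n\}$. **Play** $a_t\sim q_t$. Set $y_t=f_t(a_t)+\zeta_t$.
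2. Let $W=\sum_aq_t(a)\,aa^\top/\tau_{t-1}(a)$.
   - *Regular round,* if $W\succeq\kappa M_{t-1}^{-1}$. Set $\gamma_t=W^{-1}a_t/\tau_{t-1}(a_t)$ and $M_t=M_{t-1}$.
   - *Update round,* otherwise. Choose $u$ with $u^\top M_{t-1}^{-1}u=1$ and $u^\top Wu<\kappa$. Set $\gamma_t=0$ and $M_t=M_{t-1}+uu^\top/\Gamma$.

   Set $g_t=y_t\gamma_t$. Halt if $T$ rounds have been played in total.
3. Let $v_0$ be the unique left child ending at $t$, with parent $v$ and sibling $v_1$. Release $\sum_{s\in v_0}g_s+\mathcal N(0,\sigma^2M_t)$. Form $\tilde S_t$ as $S_t$, but using the releases of the at most $h$ left children that partition $[1,t]$.
4. Let $A_i(t)=\{a:\tau_t(a)\le H_i\}$ and $\tilde m_i=\min_{A_i(t)}\tilde S_t$, with $\min\emptyset=\infty$. If some $i<I$ has $\tilde m_i>\tilde m_{i+1}+\Delta H_i$, **restart**: go directly to a new epoch.
5. For each level $i$, let $\hat p\propto p^i_v\exp(\lambda_vx^i_{v_0})$ and $\Sigma=\sigma^2M_t/(2H_i)^2$. Draw $\tilde a\sim\hat p$ and $z\sim\mathcal N(\Sigma\tilde a,\Sigma)$. Set
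$$p^i_{v_1}(a)\propto\hat p(a)\exp\big(\langle z,a\rangle-\tfrac12a^\top\Sigma a\big).$$

---

The running time is polynomial in $N$, $d$ and $T$.

### 2.2 Privacy and Utility Guarantees

**Theorem 2** (Privacy guarantee). *Algorithm 1 is $\epsilon$-differentially private.*

*Proof sketch.* Given everything released, the log-likelihood has a small second derivative in each $y_t$. Averaging over $\zeta$ turns this into a bound on its first derivative. This works because bandit feedback reduces each person's data to one number. The proof is in Appendix B. ∎

**Theorem 3** (Regret guarantee). *Against every oblivious adversary, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(T)]=O\Big(\sqrt{dT\log(NT)}\,\log^{3/2}T+\frac{d\log(NT)\log^7T}\epsilon\Big).$$

*Proof sketch.* A child learns slightly faster than its parent, so it outperforms the parent's benchmark whenever the weights move. When they do not move, the noise in Step 5 has no first-order effect, because it is exactly unbiased. Hence each level competes with the actions of small enough width (Appendix C). An action that becomes too wide has received a large bonus. If it later becomes much better than the rest, a restart occurs while the regret is still negative (Appendix D). ∎

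**Corollary 4.** *For every compact $\mathcal A\subset\mathbb R^d$, some $\epsilon$-differentially private algorithm has expected regret $O(d\sqrt T\log^2T+d^2\epsilon^{-1}\log^8T)$.*

*Proof.* Costs are 1-Lipschitz in the norm with unit ball $\mathrm{conv}(\pm\mathcal A)$. Apply Theorem 3 to a $1/T$-net of $\mathcal A$ in this norm, of size at most $(3T)^d$. ∎

## 3 Private Linear Bandits: Lower Bounds

**Theorem 5** (Lower bounds). *For each $d\ge2$, there are action sets in $\mathbb R^d$ on which every $\epsilon$-differentially private algorithm has worst-case expected regret*

1. *$\Omega(\min\{T,d/\epsilon\})$, with $N=d$;*
2. *$\Omega(\min\{T,d^{3/2}/\epsilon\})$, with $N=e^{O(d)}$.*

Part 1 is the standard bound for private bandits (cf. [SS18]). Part 2 adapts the score attack [CWZ23] to adaptively chosen actions. It shows that a general bound with privacy term $d(\log N)^\alpha/\epsilon$ requires $\alpha\ge1/2$; Theorem 3 has $\alpha=1$. Both parts are proved in Appendix E.

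## 4 Open Questions

We have not determined the exponent $\alpha$. In particular, for arbitrary action sets the additive price lies between $d^{3/2}/\epsilon$ and $\tilde O(d^2/\epsilon)$. We have not optimized the powers of $\log T$. Finally, Algorithm 1 enumerates the actions. Can the same regret be achieved in polynomial time from a linear optimization oracle?

## A Widths and Estimates

In the appendices, $C$ and $O(\cdot)$ denote absolute constants that do not depend on $C_1,C_2,C_3$, unless stated otherwise. Note that $H_0/2\le\tau_0(a)\le H_0/\sqrt2$. Put $G_t=1+|\zeta_t|$.

**Lemma 6.**

(a) *In a regular round, $\gamma_t^\top M_{t-1}^{-1}\gamma_t\le\kappa^{-2}$. Given $\zeta$ and the past, every $a\in\mathcal A$ satisfies*
$$\mathbb E\langle g_t,a\rangle=f_t(a)+\zeta_t,\qquad \mathbb E\langle g_t,a\rangle^2\le\frac{2G_t^2\tau_{t-1}(a)^2}{\kappa H_0}.$$

(b) *In an update round, $\Gamma(\tau_t-\tau_{t-1})\le\tau_{t-1}/2$ pointwise, and $\Gamma q_t(\tau_t-\tau_{t-1})\le\kappa/2$.*

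(c) *Always $\tau_t\le4T^3H_0\le H_I$. An epoch has $O(\Gamma nh)$ update rounds.*

*Proof.* Write $M=M_{t-1}$ and $\tau=\tau_{t-1}$.

(a) The matrix $M^{-1/2}W^{-1}M^{-1/2}$ has norm at most $1/\kappa$, and $M^{1/2}a_t/\tau(a_t)$ is a unit vector. This gives the first claim. The mean follows from $\mathbb E[\gamma_ta_t^\top]=\mathrm{Id}$. Since $\tau\ge H_0/2$, we have $\mathbb E[\gamma_t\gamma_t^\top]\preceq2W^{-1}/H_0\preceq2M/(\kappa H_0)$.

(b) We have $\Gamma(\tau_t(a)-\tau(a))\le\langle u,a\rangle^2/(2\tau(a))$. Now use $|\langle u,a\rangle|\le\tau(a)$ and $u^\top Wu<\kappa$.

(c) Since $q_t(e_k)\ge1/(nT)$, part (b) shows that an update raises the width of $e_k$ by at most $\kappa nT\le TH_0$. Hence $\tau_t(e_k)\le2T^2H_0$, and $\tau_t(a)\le4T^3H_0$ because $n\le T$.

By Hadamard's inequality, $\det M_t\le(2T^2H_0)^{2n}$, while $\det M_0\ge(H_0^2/(16n))^n$. Each update multiplies the determinant by $1+1/\Gamma$, which bounds their number. ∎

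By (c), $A_I(t)=\mathcal A$, so Step 4 restarts whenever some $A_i(t)$ is empty. By (b), actions in $A_i(t-1)$ have $\tau_t\le2H_i$. Thus every distribution in the algorithm and in its analysis is well defined.

## B Privacy Guarantee

*Proof of Theorem 2.* Let the *transcript* consist of the actions, the releases of Step 3, and, for each execution of Step 5, the sample $\tilde a$ and the vector
$$z-\frac{\lambda_v}{H_i}\sum_{s\in v_0}g_s.$$
By induction, the transcript determines every $p^i_v$, $q_t$, $M_t$ and $\gamma_t$, and all restarts.

Fix a feasible transcript. Let $\ell(y)>0$ be its density when the values used in Step 1 are $y\in\mathbb R^T$. This is a bounded function of $y$.

Round $t$ lies in at most $h$ left children. Each of them contributes the following factors to $\ell$ that depend on $y_t$. We bound the second derivative in $y_t$ of each factor's logarithm, using Lemma 6(a) and the monotonicity of $M$.

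- The Gaussian density of Step 3 gives at least $-1/(\sigma\kappa)^2$.
- For each level, the Gaussian density of Step 5 gives $-(\lambda_v/H_i)^2\gamma_t^\top\Sigma^{-1}\gamma_t\ge-16/(\sigma\kappa)^2$.
- For each level, $\hat p(\tilde a)$ gives $-\mathrm{Var}_{a\sim\hat p}(\lambda_v\langle\gamma_t,a\rangle/H_i)\ge-16/\kappa^2$, since widths on the support are at most $2H_i$.

So $\partial_t^2\ln\ell\ge-\beta$, where $\beta=O(h^2/(\sigma\kappa)^2)$. For large $C_3$ we have $\beta\le\epsilon/(2D)$.

Let $\bar\ell(y)=\mathbb E_\zeta\,\ell(y+\zeta)$, and let $\mathbf e_t$ be the $t$-th basis vector of $\mathbb R^T$. Sums of log-convex functions are log-convex. Therefore
$$F(s)=\ln\bar\ell(y+s\mathbf e_t)-\ln\bar\ell(y)+\beta s^2/2$$
is convex, and $F(0)=0$. Because $K$ is geometric,
$$\bar\ell(y)=\tfrac12\ell(y)+\frac1{4T}\sum_{t,\pm}\bar\ell(y\pm D\mathbf e_t).$$
Hence $F(\pm D)\le\ln(4T)+\beta D^2/2$. For $|s|\le2$, convexity gives
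$$\ln\frac{\bar\ell(y+s\mathbf e_t)}{\bar\ell(y)}\le F(s)\le\frac{2\ln(4T)}D+\beta D\le\epsilon .$$

Under costs $f_1,\dots,f_T$, the transcript has density $\bar\ell(f_1(a_1),\dots,f_T(a_T))$. Replacing one cost changes one argument by at most 2. ∎

## C Regret Guarantee for One Level

In Appendices C and D we condition on $\zeta$ and assume $K\le h$. The opposite event has probability at most $1/(2T)$ and adds at most 1 to the regret. For large $C_3$,
$$G_t\le\kappa/16,\qquad\sum_{t=1}^TG_t^2\le2T+\kappa^2.\tag{1}$$

Fix an epoch, and condition on the history before it. Fix a level, drop its index, and write $H$ for its temperature. Sums range over the rounds played in the epoch and over the nodes that contain at least one of them.

Whenever $x_t(a)$ is finite, we can write
$$x_t(a)=c_t-f_t(a)/H+\xi_t(a)+b_t(a),\tag{2}$$
where $c_t$ does not depend on $a$, and $\xi_t,b_t$ are defined on all of $\mathcal A$ as follows.

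- In a regular round, $b_t=0$ and $\xi_t(a)=\mathbf 1\{\tau_{t-1}(a)\le2H\}\,(f_t(a)+\zeta_t-\langle g_t,a\rangle)/H$.
- In an update round, $\xi_t=0$ and $b_t=(\Gamma(\tau_t-\tau_{t-1})+f_t+1)/H\ge0$.

By Lemma 6(a), $\xi_t(a)$ is a martingale difference with conditional variance at most $\nu_t:=8G_t^2/(\kappa H_0)$.

For a right child $v$, let $\hat p_v$ be the distribution $\hat p$ of Step 5. For a left child, let $\hat p_v=p_v$. On the support of $\hat p_v$, put $Y=p_v/\hat p_v$, and let $Y^\circ$ be $Y$ clipped to $[1-\delta,1+\delta]$. Define
$$\mathrm{err}=\mathbf 1\{Y\ne Y^\circ\}\big(1+Y+4(1+4/Y)^{2h}\big),\qquad E_v=\hat p_v(\mathrm{err}).$$

**Lemma 7** (Noise). *Given the history before Step 5, every $a$ in the support satisfies $\mathbb EY(a)=1$ and $\mathbb E|Y(a)-Y^\circ(a)|\le\mathbb E\,\mathrm{err}(a)\le T^{-3}$.*

*Proof.* The distribution $p_v$ is the posterior of $\tilde a$ given $z$. Its expectation is therefore the prior $\hat p_v$.

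Write $Y=e^Z/\hat p_v(e^Z)$, where $Z(a)=\langle z,a\rangle-a^\top\Sigma a/2$. On the support, $a^\top\Sigma a\le\sigma^2$. So, given $\tilde a$, the variable $Z(a)$ is Gaussian with variance at most $\sigma^2$ and mean at most $3\sigma^2/2$ in absolute value.

For $|s|\ge1$ this gives $\mathbb Ee^{sZ(a)}\le e^{2s^2\sigma^2}$. By Jensen's inequality, the same bound holds for $\mathbb E[\hat p_v(e^Z)^s]$. Cauchy–Schwarz then gives $\mathbb EY(a)^s\le e^{8s^2\sigma^2}$.

It follows that $\Pr[Y(a)\neq Y^\circ(a)]\le2e^{-\delta^2/(128\sigma^2)}$. Also, the second factor of $\mathrm{err}(a)$ has second moment $e^{O(h)}$. Since $\delta^2/\sigma^2=C_1^2h$, another application of Cauchy–Schwarz completes the proof. ∎

Define the potential of a node by $\psi_v=\lambda_v^{-1}\ln p_v(e^{\lambda_vx_v})$. For a non-root node, let $\lambda=\lambda_v-1/h$ be its parent's rate, and put
$$\hat\psi_v=\frac1\lambda\ln\hat p_v(e^{\lambda x_v}),\qquad r=\frac{e^{\lambda x_v}}{\hat p_v(e^{\lambda x_v})},\qquad \eta=(\sqrt r-1)^2,\qquad k_v=\hat p_v(\eta)\le2.$$
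Thus $k_v$ measures how far the weights move during $v$.

By construction, a parent's $\psi$ is the sum of its children's $\hat\psi$. Therefore
$$\psi_{\rm root}=\sum_t\psi_t-\sum_{v\ne{\rm root}}(\psi_v-\hat\psi_v).\tag{3}$$
Let $\alpha=\lambda_v/\lambda$, so that $\frac1{2h}\le\alpha-1\le\frac1h$. Let $X_v=\alpha\,\hat p_v\big((Y^\circ-1)(r-1)\big)$.

**Lemma 8** (Gain from a faster rate). $\ \lambda_v(\psi_v-\hat\psi_v)\ge k_v/(8h)+X_v-9E_v$.

*Proof.* The left side equals $\ln Q$, where $Q=\hat p_v(Yr^\alpha)$. We first show that, pointwise,
$$Y(r^\alpha-1)\ge\alpha Y^\circ(r-1)+\frac\eta{4h}-\mathrm{err}.\tag{4}$$
If $Y=Y^\circ$, then $Y\ge1/2$, and (4) follows from
$$r^\alpha-1-\alpha(r-1)\ge(\alpha-1)(r\ln r-r+1)\ge(\alpha-1)\eta.$$
Otherwise, use $\alpha Y^\circ\le3$, $\eta\le r+1$, and $Yr^\alpha-4r\ge-4(1+4/Y)^{2h}$. The last inequality holds because its left side is negative only when $r<(4/Y)^{1/(\alpha-1)}$.

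Since $\hat p_v(Y)=\hat p_v(r)=1$, averaging (4) gives
$$Q\ge1+s,\qquad s=\frac{k_v}{4h}+X_v-E_v.$$
Also $|X_v|\le2\delta\,\hat p_v(|r-1|)\le4\delta\sqrt{k_v}$.

If $E_v\le1/4$, then $s\ge-1/2$ and $s^2\le k_v/(8h)+E_v$. The claim follows from $\ln(1+s)\ge s-s^2$.

If $E_v>1/4$, apply Hölder's inequality to $1=\hat p_v(r)$. This gives
$$\ln Q\ge-(\alpha-1)\ln\hat p_v(Y^{-1/(\alpha-1)})\ge-\ln(2+E_v)\ge-5E_v.$$
In this case $k_v/(8h)+X_v\le1\le4E_v$, so the claim again follows. ∎

For a left child, $X_v=0$. For a right child, its mean need not vanish, because $Y$ influences the later samples and widths. To bound it, let
$$B_v=\min\Big\{1,\sum_{t\in v}b_t\Big\},\qquad\beta_v=\hat p_v(B_v),$$
and let $J_v$ indicate that the epoch's last round lies in $v$.

**Lemma 9** (Feedback). *For a right child $v$, given the history before the execution of Step 5 that defines its inputs,*
$$|\mathbb EX_v|\le C\delta\,\mathbb E\Big[k_v+\beta_v+J_v+\sum_{t\in v}\nu_t\Big]+CT^{-3}.$$

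*Proof.* Run a second, conditionally independent continuation of the whole algorithm, and mark its quantities with primes. Put
$$w=Y^\circ-1,\qquad\rho=\lambda\Big(\sum_{t\in v}\xi_t-\sum_{t\in v}\xi_t'\Big).$$
By Lemma 7, $|\mathbb Ew(a)|\le T^{-3}$. Since $\hat p_v(Y)=1$, also $\mathbb E|\hat p_v(w)|\le T^{-3}$. Independence gives $|\mathbb E\,\hat p_v(w(r'-1))|\le2T^{-3}$.

The function $w$ is determined before the first round of $v$. The martingale property therefore gives
$$\mathbb E\,\hat p_v(w\rho)=0,\qquad\mathbb E\rho(a)^2\le8\,\mathbb E\sum_{t\in v}\nu_t.$$
It remains to bound $\mathbb E\,\hat p_v(w(r-r'-\rho))$.

Let $U=\eta+\eta'+B_v+B_v'+\rho^2+J_v+J_v'$, a function on the support of $\hat p_v$. We claim that there is a random scalar $c$, with $|c|\le2$, such that
$$|r-r'-\rho-c|\le CU\quad\text{pointwise}.\tag{5}$$

Consider an action with $U(a)\le1/16$. Both continuations then play every round of $v$, both $\sqrt{r(a)}$ and $\sqrt{r'(a)}$ lie in $[3/4,5/4]$, and neither $B_v(a)$ nor $B_v'(a)$ is truncated. Because the adversary is oblivious, the terms $f_t(a)$ in (2) cancel between the continuations. So
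$$\ln r(a)-\ln r'(a)=\rho(a)+\lambda(B_v(a)-B'_v(a))+c,$$
with the same $c$ for all such actions. This identity gives $|c|\le2$. It also gives (5) at $a$, since $r-1=\ln r+O(\eta)$ there, and likewise for $r'$. If there is no such action, take $c=0$.

At actions with $U(a)>1/16$, inequality (5) follows from $r\le2+2\eta$, $r'\le2+2\eta'$ and $|\rho|\le1+\rho^2$.

By (5), $|\hat p_v(w(r-r'-\rho))|\le C\delta\,\hat p_v(U)+2|\hat p_v(w)|$. Take expectations, using that the two continuations have the same law. ∎

**Lemma 10** (Tree inequality). $\ \mathbb E\psi_{\rm root}\le1+\mathbb E\sum_t\big(\psi_t+\nu_t+p_t(b_t)\big)$.

*Proof.* We first bound $\sum_v\beta_v$. For $0\le\varphi\le1$, we have $\hat p_v(\varphi)\le(1+2\delta)p_v(\varphi)+E_v$.

Let $v$ have children $v_0,v_1$. Then $\hat p_{v_0}=p_v$ and $\hat p_{v_1}=rp_v$, where $r$ is the density belonging to $v_0$. The inequality $1\le(1+1/h)r+(1+h)(\sqrt r-1)^2$ gives
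$$p_v(\varphi)\le(1+1/h)\hat p_{v_1}(\varphi)+(1+h)k_{v_0}.$$
Since $B_v\le B_{v_0}+B_{v_1}$, it follows that
$$\beta_v\le(1+2\delta)\big[\beta_{v_0}+(1+1/h)\beta_{v_1}+(1+h)k_{v_0}\big]+E_v.$$
Here $\beta_{v_1}=0$ if $v_1$ is not reached. At a leaf, $\beta_t\le(1+2\delta)p_t(b_t)+E_t$.

Unroll this recursion. The factors $(1+2\delta)(1+1/h)$ multiply to $O(1)$ along any path, and each node has at most $h$ ancestors. Thus
$$\sum_v\beta_v\le Ch\sum_tp_t(b_t)+Ch^2\sum_vk_v+Ch\sum_vE_v.$$

There are at most $4T$ nodes, and $\sum_vJ_v\le h$. Lemmas 7–9 now give
$$\mathbb E\sum_v(\psi_v-\hat\psi_v)\ge\Big(\frac1{16h}-C\delta h^2\Big)\mathbb E\sum_vk_v-C\delta h\Big(1+\mathbb E\sum_t(\nu_t+p_t(b_t))\Big)-\frac12 .$$
The final $\frac12$ absorbs the terms of order $T^{-3}$ per node. For large $C_1$, the first coefficient is nonnegative and $C\delta h\le1/2$. Substitute in (3). ∎

Let $t_*$ be the last round of the epoch, and define
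$$\mu_i=\min\{S_{t_*}(a):a\in A_i(t_*-1)\}.$$

**Lemma 11.** *For each level $i$,*
$$\mathbb E\sum_{t\ \rm regular}\big(p^i_t(f_t)+\zeta_t\big)\le\mathbb E\mu_i+H_i\Big(\Lambda+\mathbb E\sum_t\big(3\nu_t+5p^i_t(b^i_t)\big)\Big).$$

*Proof.* The action attaining $\mu_i$ has final width at most $2H_i$. Hence $\psi_{\rm root}\ge-\ln N-\mu_i/H_i$.

Leaves have rate 2. In a regular round, $|x_t|\le2G_t/\kappa\le1/8$ on the support of $p_t$. So $\psi_t\le p_t(x_t)+2p_t(x_t^2)$. By Lemma 6(a), the conditional mean of this bound is at most $-(p_t(f_t)+\zeta_t)/H_i+2\nu_t$.

In an update round, Lemma 6(b) gives $x_t\le\min\{1,b_t\}$ on the support. Since $e^{2s}\le1+7s$ on $[0,1]$, we get $\psi_t\le4p_t(b_t)$.

Insert these bounds in Lemma 10. ∎

## D Regret Guarantee for Algorithm 1

Let $a^\star$ be a best action over all $T$ rounds. It is deterministic, because the adversary is oblivious. For a given epoch, let $L=\sum_{t\le t_*}\langle g_t,a^\star\rangle$.

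Call the epoch *accurate* if $|\tilde S_t(a)-S_t(a)|\le\Lambda\tau_t(a)$ for every $a$ at every execution of Step 4. Each such difference is a sum of at most $h$ terms. Each term, when drawn, is a centered Gaussian with standard deviation $\sigma$ times the current width of $a$. It exceeds $\Lambda/h$ times that width in absolute value with probability at most $2e^{-10\Lambda}$. By a union bound, the epoch is accurate with probability at least $1-T^{-8}$.

**Lemma 12** (Restarts). *In an accurate epoch,*
$$\sum_i\pi_i\mu_i\le L-\frac{\Delta H_0}8\,\mathbf 1\{\text{the epoch ends in a restart}\}.$$

*Proof.* Let $m_i(t)=\min_{A_i(t)}S_t$. No restart occurred after round $t_*-1$, so accuracy gives
$$m_i(t_*-1)-m_{i+1}(t_*-1)\le(\Delta+3\Lambda)H_i.$$
This also holds when $t_*=1$, since $S_0=0$. By Lemma 6 and (1), one round changes a score by at most the action's previous width. Hence $\mu_i-\mu_{i+1}\le(\Delta+3\Lambda+3)H_i\le2\Delta H_i$. Summing gives
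$$\mu_i\le\mu_j+2\Delta H_j\qquad(i\le j).\tag{6}$$

Let $j$ be the least index with $a^\star\in A_j(t_*)$. For $i\ge j$, we have $\mu_i\le S_{t_*}(a^\star)\le L$.

If $j\ge1$, then $\tau_{t_*}(a^\star)>H_j/2\ge\sqrt2\,\tau_0(a^\star)$. The width of $a^\star$ has therefore grown by at least $H_j/8$, and so $\mu_j\le L-3\Delta H_j$. By (6),
$$\mu_i\le L-\Delta H_j\qquad(i\le j).\tag{7}$$
Thus $\mu_i\le L$ for every $i$.

Suppose that index $i$ triggers a restart. If $i<j$, then (7) gives $\mu_{i+1}\le L-\Delta H_{i+1}$. If $i\ge j$, accuracy gives
$$\mu_{i+1}\le m_{i+1}(t_*)\le m_i(t_*)-(\Delta-3\Lambda)H_i\le L-\Delta H_{i+1}/4.$$
In either case, use $\pi_{i+1}H_{i+1}\ge H_0/2$. ∎

*Proof of Theorem 3.* Fix an epoch and condition on the preceding history. Average Lemma 11 with weights $\pi_i$. The resulting terms are handled as follows.

- We have $\sum_i\pi_iH_i=O(hH_0)$.
- By Lemma 6(b), each update round has $\sum_i\pi_iH_ip^i_t(b^i_t)\le\kappa+2$, and its own regret is at most 2. By Lemma 6(c), these rounds contribute $O(\Gamma nh\kappa)=O(h\Lambda H_0)$ in total.
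- By optional stopping, $\mathbb EL=\mathbb E\sum_{t\ \rm regular}(f_t(a^\star)+\zeta_t)$.
- The uniform part of $q_t$ adds at most $2/T$ per round.
- Always $|\mu_i|,|L|=O(T^5)$, and $\Delta H_0\le T$. So the failure of accuracy adds $O(1)$.

By Lemma 12, the epoch's expected regret against $a^\star$ is at most
$$Ch\Lambda H_0-\frac{\Delta H_0}8\Pr[\text{restart}]+\mathbb E\sum_t\Big(\frac{ChG_t^2}\kappa+\frac2T\Big).$$
Choose $C_2\ge8C$. The first two terms are then at most $Ch\Lambda H_0\Pr[\text{no restart}]$.

Exactly one epoch ends without a restart. Summing over epochs and using (1), with constants now depending on $C_1,C_2,C_3$, we get
$$\mathbb E[\mathrm{Regret}(T)]=O\Big(h^2\Lambda n\kappa+\frac{hT}\kappa\Big)=O\Big(h^{3/2}\sqrt{n\Lambda T}+\frac{h^7n\Lambda}\epsilon\Big).\qquad∎$$

## E Proof of the Lower Bounds

On both action sets below, constant costs are linear. Let $P(\mathbf a\mid y)$ be the probability of the action sequence $\mathbf a$ when the feedback sequence is $y\in[-1,1]^T$. Privacy, applied to constant costs, shows that changing one $y_t$ changes $P(\mathbf a\mid y)$ by a factor of at most $e^\epsilon$. Padding with zero costs lets us shorten the horizon as needed.

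*Part 1.* Take $\mathcal A=\{e_1,\dots,e_d\}$ and $T\le d/\epsilon$. Under zero costs, Markov's inequality shows that some arm $i$ is played at most $3T/(2d)$ times with probability at least $1/3$.

Now give arm $i$ cost $-1$ in every round. For each such action sequence, the feedback changes in at most $3/(2\epsilon)$ rounds. So the regret is at least $T/4$ with probability at least $e^{-3/2}/3$.

*Part 2.* By Part 1, we may assume $k=d-1\ge4$. Take $T\le k^{3/2}/\epsilon$. The actions are $(1,a)$, where $a$ ranges over a $10^{-2}$-net of the unit sphere in $\mathbb R^k$.

Draw $\theta\in\mathbb R^k$ with independent coordinates of density $\sqrt k\cos^2(\pi\sqrt k\,s/2)$ on $|s|\le k^{-1/2}$. Its joint density $\varpi$ satisfies $\mathbb E\|\nabla\ln\varpi\|^2=\pi^2k^2$. Draw independent $\omega_t$ of density $\chi(s)=2\cos^2(\pi s)$ on $|s|\le1/2$. The costs are
$$f_t(1,a)=\omega_t-\tfrac12\langle\theta,a\rangle.$$
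Let $\bar a=\frac1T\sum_ta_t$ and $R=\mathbb E[\|\theta\|-\langle\theta,\bar a\rangle]$. The expected regret is at least $\frac T2(R-10^{-4})$.

Given $\theta$, the action sequence has probability
$$P_\theta(\mathbf a)=\int P(\mathbf a\mid y)\prod_t\chi\big(y_t+\tfrac12\langle\theta,a_t\rangle\big)\,dy.$$
We have $\int\chi'=0$ and $\int|\chi'|=4$. When differentiating the $t$-th factor, we may therefore subtract from $P(\mathbf a\mid y)$ its infimum over $y_t$. The remainder is at most $e^\epsilon-1\le2\epsilon$ times that infimum. So, for every vector $V$,
$$|\langle\nabla_\theta\ln P_\theta(\mathbf a),V\rangle|\le4\epsilon\sum_t|\langle a_t,V\rangle|.\tag{8}$$

Let $\Pi$ project onto the eigenvectors of the $\lceil k/2\rceil$ smallest eigenvalues of $\sum_ta_ta_t^\top$. Those eigenvalues are at most $2T/k$. Put $V=\Pi(\theta-\|\theta\|\bar a)$. Then
$$\sum_t|\langle a_t,V\rangle|\le T\sqrt{2/k}\,\|V\|,\qquad\mathbb E\|V\|^2\le2R,\qquad\mathrm{div}_\theta V\ge\frac k2-1\ge\frac k4.$$

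For each fixed $\mathbf a$, integrate by parts in $\theta$; the density $\varpi$ vanishes on the boundary. Using (8),
$$\frac k4\le-\mathbb E\big\langle\nabla\ln\varpi+\nabla\ln P_\theta(\mathbf a),V\big\rangle\le\big(\pi k+4\epsilon T\sqrt{2/k}\big)\sqrt{2R}\le9k\sqrt{2R}.$$
Thus $R\ge1/2592$, and the expected regret is $\Omega(T)$. Some fixed realization of the costs attains this bound. ∎
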